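\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\GP}{\textup{\texttt{GP}}}
\newcommand{\BT}{\textup{\texttt{BT}}}

\title{Greedy Sampling for RLHF Needs Only Equilibrium Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online RLHF with a general preference model and KL penalty $1/\eta$ admits logarithmic regret. For general model classes, however, the known bounds contain either a factor exponential in $\eta$ or the eluder dimension. We remove both. What remains is $C^*$, the largest likelihood ratio between the equilibrium and the reference policy, which never exceeds $e^\eta$ and can equal one for any $\eta$. For a class of $N$ models, greedy sampling from the maximum likelihood estimate, anchored to the average of its past policies by a $\chi^2$ penalty, has regret $O((\eta+\eta^3)C^*\log(N/\delta)\log T)$ with probability $1-\delta$. The method uses no bonus or confidence set and does not know $C^*$. Without the anchor, regret can be exponential in $\eta$ even when $C^*=1$. A lower bound for all learners shows that the product $\eta^3C^*\log N$ is optimal up to logarithmic factors. Under the Bradley--Terry model the dependence on $\eta$ drops to linear.
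\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) improves a reference policy $\pi_0$ using pairwise comparisons, while charging $1/\eta$ times the KL divergence from $\pi_0$. \citet{wu2025} showed that a learner in this setting can act greedily. It fits a preference model by maximum likelihood (MLE), plays the equilibrium of the fitted game, and compares its response with one drawn from $\pi_0$. Their main theorem bounds the regret over $T$ rounds by $d\log(NT/\delta)$ times a factor exponential in $\eta$, where $N$ is the size of the model class and $d$ its eluder dimension. The factor obtained in their proof is $\eta e^{3\eta}+\eta^3e^{9\eta}$, and they ask whether an exponential is necessary.

The theorem has since been improved in two directions. For the same algorithm, \citet{wang2026} proved the bounds $O(\eta e^{3\eta}\log T\log(NT/\delta))$ and $O(\eta e^{\eta}(d+\log(1/\delta))\log(NT/\delta))$. Using explicit exploration, \citet{nan2026} obtained $O(\eta d\log(NT/\delta))$.

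Each of these guarantees contains $e^\eta$ or $d$. The first is prohibitive under weak regularization, and the second under rich model classes. In the greedy analyses, the exponential arises from requiring $\pi_0$ to cover every policy that the learner or its opponent might play. We show that much less is needed:
\begin{center}
\textit{\textbf{The reference policy has to cover only one policy, the true equilibrium.}}
\end{center}
Writing $C^*\le e^\eta$ for the coverage coefficient of that policy, our contributions are as follows.

$\bullet$ For the unmodified algorithm of \citet{wu2025}, the exponential factor can be replaced by $\eta\min\{(1+\eta^2)C^*,e^\eta\}$ (Theorem~\ref{thm:plain}).

$\bullet$ Our main result removes the eluder dimension as well. Adding one $\chi^2$ term with a fixed coefficient to the greedy step gives regret $O((\eta+\eta^3)C^*\log(N/\delta)\log T)$ (Theorem~\ref{thm:main}). To our knowledge, this is the first logarithmic regret bound for general preference classes with neither $e^\eta$ nor $d$ in it. Under the Bradley--Terry model, $\eta+\eta^3$ becomes $\eta$ (Theorem~\ref{thm:bt}).

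$\bullet$ A computationally heavier variant removes the factor $\log T$ and simultaneously matches the bound of \citet{nan2026} (Theorem~\ref{thm:all}). It is thus at least as good as each bound quoted above, in every regime.

$\bullet$ No learner can do substantially better in terms of $\eta$, $C^*$, $N$ and $T$ (Theorem~\ref{thm:lower}). The lower bound matches our rate at all horizons up to logarithmic factors, including the cubic power of $\eta$.

\section{Problem Formulation and Preliminaries}

We use the setting of \citet{wu2025}. The action set is finite but arbitrarily large, and $\pi_0$ has full support. In round $t$ the learner commits to a policy $\pi_t$, receives an independent context $x_t\sim d_0$, and queries two actions $(a_t^1,a_t^2)$. With $z_t=(x_t,a^1_t,a^2_t)$, it observes $y_t\sim\mathrm{Ber}(P^*(z_t))$.

\textbf{Preference model.} In the general preference model (\GP), a model is a function $P$ with values in $[0,1]$ and $P(x,a,b)+P(x,b,a)=1$. Its \emph{payoff} is $G=P-\frac12$. In the Bradley--Terry model (\BT), a model is given by a reward $R(x,a)\in[0,1]$. Its payoff is $G(x,a,b)=R(x,a)-R(x,b)$, and $P=\sigma(G)$ for the logistic function $\sigma$. In both cases $G$ is skew-symmetric in $(a,b)$. We write $G^*$ for the true payoff.

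\begin{assumption}\label{ass}
The learner knows a class $\cP$ of at most $N$ models that contains $P^*$.
\end{assumption}

\textbf{Notation.} We usually fix a context and omit it. For distributions $p,q$, put $f(p)=\sum_ap(a)f(a)$ and $G(p,q)=\sum_{a,b}p(a)q(b)G(a,b)$, and identify an action with its point mass. Further,
\[
\|G\|_{p\otimes q}^2=\sum_{a,b}p(a)q(b)G(a,b)^2,\qquad D(p,q)=\kl(p\|q)+\kl(q\|p),
\]
$\chi^2(q\|\nu)=\sum_aq(a)^2/\nu(a)-1$, and $\osc f=\max f-\min f$. In both models $\osc G(\cdot,q)\le1$. Throughout, $\delta\in(0,1)$, $L=\log(4N/\delta)$, and $O(\cdot)$ hides only absolute constants.

\textbf{Learning objective.} For a payoff $G$ and a strictly convex regularizer $\Psi$, consider the zero-sum game $G(q,r)-\eta^{-1}\Psi(q)+\eta^{-1}\Psi(r)$. Its saddle point is unique. Exchanging the players preserves saddle points, so both play the same policy, which we call the \emph{equilibrium}. For $\Psi=\kl(\cdot\|\pi_0)$ we call it the \emph{greedy policy} of $G$. It satisfies
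\begin{equation}\label{eq:gibbs}
\log(q/\pi_0)=\eta G(\cdot,q)+\text{const}.
\end{equation}
Let $\pi^*$ be the greedy policy of $G^*$. The suboptimality of $q$ at a context is
\begin{equation}\label{eq:gap}
\Delta(q)=\max_r\big\{G^*(r,q)-\eta^{-1}\kl(r\|\pi_0)\big\}+\eta^{-1}\kl(q\|\pi_0)\ \ge0 .
\end{equation}
Under \GP\ this is the amount by which a best response pushes the regularized win rate of $q$ below $\frac12$. Under \BT\ it is the loss in regularized reward. Hence $\regret(T)=\sum_{t\le T}\E_{x\sim d_0}\Delta(\pi_t)$ is the regret of \citet{wu2025} in either model.

\begin{definition}[Equilibrium Coverage]
$C^*=\sup_{x,a}\pi^*(a|x)/\pi_0(a|x)$.
\end{definition}

\begin{definition}[Eluder Dimension, as in \citealp{wu2025}]
For $\lambda>0$, let $d=\sup_{z_{1:T}}\sum_{t\le T}\min\{1,U_t^2\}$, where
\[
U_t^2=\max_{G,G'}\frac{(G-G')^2(z_t)}{\lambda+\sum_{s<t}(G-G')^2(z_s)}
\]
and the maximum runs over payoffs of models in $\cP$.
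\end{definition}

Our rates are expressed through the function
\[
\Phi(\eta,V)=\min\big\{T,\ \eta\sqrt{VT},\ (\eta+\eta^3)V\big\}.
\]

\section{Properties of the Optimal Policy Class}\label{sec:prop}

By \eqref{eq:gibbs}, greedy policies lie in the class $\Pi_\eta=\{q:\osc\log(q/\pi_0)\le\eta\}$. Every $q\in\Pi_\eta$ satisfies $q\le e^\eta\pi_0$, so $1\le C^*\le e^\eta$. Earlier analyses of greedy sampling apply this ratio bound to a best response. We instead measure the distance to $\pi^*$. The proofs for this section are in Appendix~\ref{app:prop}.

\begin{lemma}[From Distance to Regret]\label{lem:gap}
Suppose that all $\pi_t(\cdot|x)$ lie in $\Pi_\eta$ and $\sum_{t\le T}\E_xD(\pi^*,\pi_t)\le\eta^2V$. Then $\regret_\GP(T)\le4\Phi(\eta,V)$ and $\regret_\BT(T)\le\eta V$.
\end{lemma}

\begin{lemma}[Skew-Symmetric Cauchy--Schwarz]\label{lem:cs}
For skew-symmetric $E$ and distributions $p,q$ with full support, $E(p,q)\le\sqrt{D(p,q)/2}\,\|E\|_{p\otimes q}$.
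\end{lemma}

\begin{proposition}[Stability of Greedy Policies]\label{prop:stab}
Let $q$ be the greedy policy of $\hat G$, and let $E=G^*-\hat G$. Then
\begin{enumerate}
\item[(a)] $D(\pi^*,q)\le\frac{\eta^2}{2}\|E\|^2_{\pi^*\otimes q}\le\frac{\eta^2C^*}{2}\|E\|^2_{\pi_0\otimes q}$;
\item[(b)] $\Delta(q)\le\frac\eta2\|E\|^2_{r\otimes q}$, where $r\le e^\eta\pi_0$ is the maximizer in \eqref{eq:gap}.
\end{enumerate}
\end{proposition}

Part (a) involves only comparisons between the learner's policy and $\pi^*$. Greedy sampling observes the first of these policies directly and covers the second through $\pi_0$. Part (b) is a form of the one-step bound of \citet{wang2026}.

\section{Greedy Sampling for Online Learning}

\subsection{Algorithm Design}

Algorithm~\ref{alg} has two options. The \emph{plain} option is the algorithm of \citet{wu2025}. The \emph{anchored} option uses the same estimator and the same comparisons, but discourages the new policy from moving far from a weighted average $\nu_t$ of its predecessors. The anchor involves no estimate of uncertainty and does not depend on $C^*$, $N$, $T$ or $\delta$. Regret is still measured by \eqref{eq:gap}, which has no $\chi^2$ term.

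\begin{algorithm}[h]
\caption{Online RLHF with Plain or Anchored Greedy Sampling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta$, $\pi_0$, $\cP$. Set $\pi_1=\pi_0$.
\For{$t=1,2,\dots$}
\State Receive $x_t$, draw $a_t^1\sim\pi_t(\cdot|x_t)$ and $a_t^2\sim\pi_0(\cdot|x_t)$, and observe $y_t$.
\State Let $\hat P_t$ be an MLE in $\cP$ for $(z_s,y_s)_{s\le t}$, with payoff $\hat G_t$.
\State Let $\pi_{t+1}$ be, at each context, the equilibrium of $\hat G_t$ under the regularizer
\[
\Psi_t(q)=\begin{cases}\kl(q\|\pi_0)&\text{(plain)},\\[2pt]
\kl(q\|\pi_0)+\frac14\chi^2(q\|\nu_t),\quad \nu_t=\sum_{s\le t}\frac{2s}{t(t+1)}\,\pi_s&\text{(anchored)}.\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Assumption~\ref{ass} is in force throughout, and complete proofs are in Appendix~\ref{app:online}. We start with the unmodified algorithm. Put $V_d=(d+1)(\lambda+L)$.

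\begin{theorem}[Plain, General Preference Model]\label{thm:plain}
With probability at least $1-\delta$, plain greedy sampling satisfies
\[
\regret_\GP(T)=O\big(\min\{\Phi(\eta,C^*V_d),\ \eta e^\eta V_d\}\big).
\]
\end{theorem}

For this algorithm the factor $d$ cannot simply be dropped. The MLE may keep proposing untested actions, each of which is then played and refuted.

\begin{proposition}[Failure without the Anchor]\label{prop:fail}
Let $\eta\ge10$ and $K=\lfloor e^{\eta/2}\rfloor$. There is a \GP\ instance with $C^*=1$ and $N=K+1$ on which plain greedy sampling, with likelihood ties broken against $P^*$, has regret at least $(\min\{T,\lfloor K/2\rfloor\}-1)/8$.
\end{proposition}

The anchor eliminates this behavior, however ties are broken.

\begin{theorem}[Anchored, General Preference Model]\label{thm:main}
With probability at least $1-\delta$, simultaneously for all $T$, anchored greedy sampling satisfies
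\[
\regret_\GP(T)\le4\Phi(\eta,V),\qquad V=3+(64+24\,C^*L)\log T .
\]
In particular, $\regret_\GP(T)=O\big((\eta+\eta^3)\,C^*\log(4N/\delta)\log(eT)\big)$.
\end{theorem}

Since $(\eta+\eta^3)C^*\le(\eta+\eta^3)e^\eta\le\eta e^{3\eta}$, this improves the dimension-free bound of \citet{wang2026} even in the worst case. On the instance of Proposition~\ref{prop:fail}, it gives $O(\eta^4\log T)$ for constant $\delta$, while $e^\eta$ and $d$ are both exponential in $\eta$.

\begin{proof}[Proof sketch]
The MLE is accurate under $\pi_0\otimes\nu_t$, and hence under $\pi^*\otimes\nu_t$. We need accuracy under $\pi^*\otimes\pi_{t+1}$. Passing from $\nu_t$ to $\pi_{t+1}$ costs a multiple of $\chi^2(\pi_{t+1}\|\nu_t)$, which the anchor cancels. In return, the anchor introduces the bias $\E_{\pi^*}[\pi_{t+1}/\nu_t-1]$. To first order, this bias is proportional to the decrease of $\kl(\pi^*\|\nu_t)$ in round $t$. Summation by parts then bounds the total bias in terms of $\sum_tD(\pi^*,\pi_t)$ itself. The increasing weights in $\nu_t$ keep the coefficient of this sum below one, so it can be absorbed.
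\end{proof}

The same arguments apply to the Bradley--Terry model, for which the proof in \citet{wu2025} gives $O(\eta e^{2\eta}d\log(NT/\delta))$.

\begin{theorem}[Bradley--Terry Model]\label{thm:bt}
With probability at least $1-\delta$, $\regret_\BT(T)$ is $O(\eta C^*V_d)$ for plain greedy sampling. For anchored greedy sampling it is $O(\eta C^*L\log(eT))$, with the same probability.
\end{theorem}

If the learner can enumerate $\cP$, the factor $\log T$ can be removed and the benefits of explicit exploration added. Let $\Lambda_t(P)$ be the likelihood of the first $t$ labels, with $\Lambda_0=1$. Set $\cP_0=\cP$ and
\[
\cP_t=\Big\{P\in\cP_{t-1}:\Lambda_t(P)\ge e^{-2L}\max_{P'\in\cP_{t-1}}\Lambda_t(P')\Big\},\qquad
\omega_t=\max_{P,P'\in\cP_t}|P-P'| .
\]
Let $\bar P_t$ be the average of $\cP_t$ with weights $\Lambda_t$ (uniform weights if these all vanish). In round $t$, the \emph{aggregated} variant plays the greedy policy $\pi_t$ of $\bar P_{t-1}$ and draws $a^1_t$ from it. With probability $\frac12$ it draws $a_t^2$ from $\pi_0$. Otherwise it takes $a_t^2\in\arg\max_a\E_{b\sim\pi_t}\,\omega_{t-1}(x_t,a,b)^2$, a response-level exploration step of the kind used by \citet{nan2026}.

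\begin{theorem}[Aggregated, General Preference Model]\label{thm:all}
With probability at least $1-\delta$, the aggregated variant satisfies
\[
\regret_\GP(T)=O\big(\min\{\Phi(\eta,C^*L),\ \eta e^\eta L,\ \eta V_d\}\big).
\]
\end{theorem}

\section{Lower Bound for Online Learning}

The next result applies to every learner, including optimistic ones. After seeing the context, the learner may query any pair of actions, whether or not they come from $\pi_t$.

\begin{theorem}[Lower Bound, General Preference Model]\label{thm:lower}
Let $C\ge4$ and $\ell=\log(8\lceil\eta^4C\rceil)$. Suppose that $\eta\ge\max\{1,1000\ell\}$ and $\log N\ge2\ell$. For every $T$ there are $d_0$, $\pi_0$ and a class of at most $N$ models, each with $C^*\le C$, such that every learner has
\[
\E\,\regret_\GP(T)\ \ge\ c\,\Phi\big(\eta/\ell,\ C\log N\big)
\]
on some model of the class. Here $c>0$ is an absolute constant.
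\end{theorem}

The condition on $\eta$ holds for all large $\eta$ and all $4\le C\le e^{\eta/2000}$. Taking $\delta=1/T$ in Theorem~\ref{thm:main} shows that, in this range, $\Phi(\eta,C\log N)$ is the minimax regret up to factors polynomial in $\log(\eta CT)$. The choice $C=e^{\eta/2000}$ also shows that a logarithmic regret bound depending only on $\eta$, $\log N$ and $T$ must be exponential in $\eta$. By Theorem~\ref{thm:bt}, the cubic power of $\eta$ does not occur under \BT.

\begin{proof}[Proof sketch]
We ignore logarithms. Among $K\approx C/v^2$ rarely played actions, one has a hidden advantage of order $1/\eta$, which raises its equilibrium mass to $v^2$. Finding it takes $K\eta^2$ queries. Its presence tilts the equilibrium between two ordinary actions by $v$, in an unknown direction. A second hidden action gains $v$ against any policy that misses the tilt. This gain exceeds its KL cost as long as $v\gtrsim1/\eta$. The regret is therefore about $v\cdot C\eta^2/v^2$, which equals $\eta^3C$ at $v\approx1/\eta$. Independent contexts supply the factor $\log N$. Appendix~\ref{app:lower} gives the proof.
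\end{proof}

\section{Related Works}

\textbf{RLHF with the general preference model.} The regularized preference game is due to \citet{munos2024}, and \citet{ye2024} analyzed it with optimism and pessimism. The closest results to ours are those of \citet{wu2025}, \citet{wang2026} and \citet{nan2026} described above. \citet{lee2026} avoid $e^\eta$ for generalized bilinear models under a feature diversity assumption, using skew-symmetry to obtain a quadratic error bound.

\citet{zhang2026} prove an offline rate $(\eta+\eta^3)C_{\rm uni}\log(N/\delta)/n$ from $n$ samples. Their coefficient $C_{\rm uni}$ requires coverage of \emph{every} unilateral deviation from the equilibrium. Lemma~\ref{lem:gap} is essentially their decomposition of the duality gap. Their stability lemma measures the error in supremum norm over deviations. Proposition~\ref{prop:stab}(a) replaces this by an $L^2(\pi^*\otimes q)$ norm, which is what makes one coverage coefficient sufficient online.

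\textbf{RLHF with the BT model.} \citet{zhao2025} obtained logarithmic regret for KL-regularized reward learning through optimism. Combining on-policy data with data that cover one good policy is the principle behind hybrid RL \citep{song2023}, and \citet{xiong2024} applied it to RLHF at slow rates. The sum of a KL and a $\chi^2$ regularizer was proposed by \citet{huang2025} for offline alignment, with both terms centered at $\pi_0$. We center the $\chi^2$ term at a moving average, so that its bias telescopes.

\textbf{Theoretical studies of bandits and RL.} Evaluating all past policies at the current context, in order to use an offline estimator, appears in \citet{xu2020}. The weights in $\nu_t$ and the identity used to sum them are the case $H=1$ of the step sizes of \citet{jin2018}. Theorem~\ref{thm:all} uses the classical mixture forecaster \citep{cesa2006}, in the spirit of \citet{foster2020}. The testing step of our lower bound follows \citet{auer2002}.

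\section{Conclusion}

The exponential factor in the analysis of greedy sampling can be replaced by the coverage of the equilibrium alone. A $\chi^2$ anchor to past policies then removes the eluder dimension while keeping the MLE. The resulting rate is minimax optimal up to logarithmic factors under the general preference model.

\appendix

\section{Discussions}

\subsection{Limitations and Future Directions}
The upper and lower bounds differ by powers of $\log(\eta C^*)$, and these are polynomial in $\eta$ when $C^*$ is exponential. We prove no lower bound for \BT. The anchored algorithm needs one MLE per round, but evaluating $\nu_t$ at a new context requires solving the earlier regularized games again at that context. A cheaper representation of the anchor would be useful in practice. We report no experiments.

\subsection{Comparison to Related Works}
The table lists regret bounds under \GP. It omits $\log(NT/\delta)$ factors, which are common to all upper bounds, and additive terms next to $d$.

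\begin{center}
\begin{tabular}{lll}
\toprule
Result & Regret & Method\\
\midrule
\citet{wu2025} & $(\eta e^{3\eta}+\eta^3e^{9\eta})\,d$ & plain greedy\\
\citet{wang2026} & $\eta\min\{e^{\eta}d,\ e^{3\eta}\log T\}$ & plain greedy\\
\citet{nan2026} & $\eta d$ & exploration bonus\\
\midrule
Theorem~\ref{thm:plain} & $\eta\min\{(1+\eta^2)C^*,\ e^\eta\}\,d$ & plain greedy\\
Theorem~\ref{thm:main} & $(\eta+\eta^3)C^*\log T$ & anchored greedy\\
Theorem~\ref{thm:all} & $\eta\min\{(1+\eta^2)C^*,\ e^\eta,\ d\}$ & aggregation and exploration\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for the Optimal Policy Class}\label{app:prop}

Fix a context and write $p=\pi^*$, except in the proof of Lemma~\ref{lem:cs}, where $p$ is arbitrary.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $q\in\Pi_\eta$ and $h=G^*(\cdot,q)-G^*(\cdot,p)$. By skew-symmetry, $h(p)=-G^*(q,p)$. By \eqref{eq:gibbs},
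\[
\kl(r\|\pi_0)=\kl(r\|p)+\eta G^*(r,p)+c_0
\]
for every $r$, with $c_0$ independent of $r$. Substituting this twice in \eqref{eq:gap} and using the Gibbs variational formula gives
\begin{equation}\label{eq:exact}
\Delta(q)=\eta^{-1}\log\E_{a\sim p}\,e^{\eta(h(a)-h(p))}+\eta^{-1}\kl(q\|p).
\end{equation}
Under \BT, $h$ is constant, so $\Delta(q)\le D(p,q)/\eta$. Summing proves the claim for \BT.

Under \GP, let $\tau=\frac12\|p-q\|_1$ and $D=D(p,q)$. Since $|G^*|\le\frac12$, we have $|h|\le\tau$. The first term of \eqref{eq:exact} is thus at most $2\tau$, and at most $\eta\tau^2/2$ by Hoeffding's lemma. Pinsker's inequality gives $4\tau^2\le D$. Also,
\[
D=\sum_a(p-q)\log(p/q)\le\tau\osc\log(p/q)\le2\eta\tau .
\]
Therefore $\Delta(q)\le4\tau\le\min\{4,2\sqrt D\}$ and $\Delta(q)\le(\eta/8+1/\eta)D$. Average over contexts and sum over rounds, applying Cauchy--Schwarz to the square root.
\end{proof}

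\begin{proof}[Proof of Lemma~\ref{lem:cs}]
Let $\mu=p\otimes q$ and $\mu'=q\otimes p$. Skew-symmetry gives $E(p,q)=\frac12\sum(\mu-\mu')E$ and $\sum(\mu+\mu')E^2=2\|E\|^2_{p\otimes q}$. The logarithmic mean is at most the arithmetic mean, so
\[
\sum\frac{(\mu-\mu')^2}{\mu+\mu'}\le\frac12\sum(\mu-\mu')\log\frac{\mu}{\mu'}=D(p,q).
\]
Cauchy--Schwarz now yields $E(p,q)\le\frac12\sqrt{D(p,q)}\cdot\sqrt2\,\|E\|_{p\otimes q}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
(a) By \eqref{eq:gibbs}, $\log(p/q)=\eta G^*(\cdot,p)-\eta\hat G(\cdot,q)+\text{const}$. Take the inner product with $p-q$. Since $G^*(p,p)=\hat G(q,q)=0$,
\[
D(p,q)=-\eta G^*(q,p)-\eta\hat G(p,q)=\eta E(p,q).
\]
Lemma~\ref{lem:cs} gives the first inequality, and $p\le C^*\pi_0$ gives the second.

(b) The maximizer is $r\propto\pi_0\exp(\eta G^*(\cdot,q))$. It lies in $\Pi_\eta$, and $\Delta(q)=\eta^{-1}\kl(q\|r)$. Since $\log(r/q)=\eta E(\cdot,q)+\text{const}$, we have $D(r,q)=\eta E(r,q)$. Lemma~\ref{lem:cs} gives $D(r,q)\le\frac{\eta^2}2\|E\|^2_{r\otimes q}$.
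\end{proof}

\section{Proofs for Online RLHF with Greedy Sampling}\label{app:online}

Let $\E_{t-1}$ denote expectation given the first $t-1$ rounds. Put $\kappa=1$ under \GP\ and $\kappa=26\ge\sigma'(1)^{-2}$ under \BT. For any model $P$ with payoff $G$,
\begin{equation}\label{eq:link}
(P-P^*)^2\le(G-G^*)^2\le\kappa(P-P^*)^2 .
\end{equation}
Apply Lemma~\ref{lem:conc}(a,b) from Appendix~\ref{app:aux} to each constant sequence $Q_s=P\in\cP$. Outside an event of probability $2Ne^{-L}\le\delta/2$, for all $P\in\cP$ and all $t$,
\begin{equation}\label{eq:good}
\max\Big\{\sum_{s\le t}(P-P^*)^2(z_s),\ \sum_{s\le t}\E_{s-1}(P-P^*)^2(z_s)\Big\}\le\log\frac{\Lambda_t(P^*)}{\Lambda_t(P)}+2L .
\end{equation}
For $P=\hat P_t$ the right side is at most $2L$. Each proof below works on this event and uses Lemma~\ref{lem:conc} at most twice more, so its total failure probability is at most $\delta$. For Algorithm~\ref{alg}, write $E_t=G^*-\hat G_t$, with $\hat G_0=0$ and $\hat P_0=\frac12$. Note that $\pi_1$ is the greedy policy of $\hat G_0$.

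\subsection{Plain Greedy Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:plain} and the first part of Theorem~\ref{thm:bt}]
Let $Y_t=(\hat P_{t-1}-P^*)^2(z_t)\in[0,1]$. For $t\ge2$, \eqref{eq:link} and \eqref{eq:good} give $\sum_{s<t}E_{t-1}^2(z_s)\le2\kappa L$. By the definition of $U_t$,
\[
Y_t\le\min\{1,E_{t-1}^2(z_t)\}\le(\lambda+2\kappa L)\min\{1,U_t^2\}.
\]
Hence $\sum_{t\le T}Y_t\le1+(\lambda+2\kappa L)d$. By Lemma~\ref{lem:conc}(c) and \eqref{eq:link},
\[
\sum_{t\le T}\E_x\|E_{t-1}\|^2_{\pi_0\otimes\pi_t}\le\kappa\sum_{t\le T}\E_{t-1}Y_t=O(V_d).
\]
Proposition~\ref{prop:stab}(a) and Lemma~\ref{lem:gap} give the bounds involving $C^*$. Proposition~\ref{prop:stab}(b) gives $O(\eta e^\eta V_d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take one context, $K$ actions, a uniform $\pi_0$, and $P^*\equiv\frac12$. Then $\pi^*=\pi_0$ and $C^*=1$. The other $K$ models have payoffs $G_i(a,b)=\frac12(\one\{a=i\}-\one\{b=i\})$.

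Before a round $t$ with $2\le t\le K/2$, some action $i$ has not been queried. The model $G_i$ then has the same likelihood as $P^*$, so the selected MLE is some $G_j$. Its greedy policy satisfies $\pi_t(j)=e^{\eta/2}/(e^{\eta/2}+K-1)\ge\frac12$. Thus
\[
\Delta(\pi_t)=\eta^{-1}\kl(\pi_t\|\pi_0)\ge\eta^{-1}\big(\tfrac12\log K-\log2\big)\ge\tfrac14-\tfrac{3\log2}{2\eta}\ge\tfrac18.\qedhere
\]
\end{proof}

\subsection{Anchored Greedy Sampling}

The core of the proof is deterministic and concerns a single context.

\begin{lemma}\label{lem:anchor}
For any sequence of model payoffs $\hat G_t$, the anchored policies lie in $\Pi_\eta$. Moreover, at every context and for every $T$,
\[
\sum_{t\le T}D(\pi^*,\pi_t)\le\eta^2\Big(3+64\log T+6\sum_{t<T}\|E_t\|^2_{\pi^*\otimes\nu_t}\Big).
\]
\end{lemma}

\begin{proof}
Write $p=\pi^*$, $D_t=D(p,\pi_t)$, $S=\sum_{t\le T}D_t$, $\epsilon_t=\|E_t\|_{p\otimes\nu_t}$ and $u_t=\pi_{t+1}/\nu_t-1$. The KL term has infinite slope at the boundary of the simplex, so $\pi_{t+1}$ has full support. Its first-order condition is
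\begin{equation}\label{eq:foc}
\log(\pi_{t+1}/\pi_0)+\tfrac12u_t=\eta\hat G_t(\cdot,\pi_{t+1})+\text{const}.
\end{equation}

\emph{Step 1: $\pi_t\in\Pi_\eta$ and $|u_t|\le4\eta$.}
The set $\Pi_\eta$ contains $\pi_1$. It is convex, being defined by the linear inequalities $q(a)/\pi_0(a)\le e^\eta q(b)/\pi_0(b)$. By induction we may therefore assume $\nu_t\in\Pi_\eta$. Let $f=\log(\pi_{t+1}/\pi_0)$ and take actions $a,b$. If $u_t(a)\ge u_t(b)$, then \eqref{eq:foc} gives $f(a)-f(b)\le\eta$. If $u_t(a)<u_t(b)$, the same bound follows from $f=\log(\nu_t/\pi_0)+\log(1+u_t)$. Hence $\pi_{t+1}\in\Pi_\eta$. Now \eqref{eq:foc} gives $\osc u_t\le4\eta$. Since $u_t$ has mean zero under $\nu_t$, it follows that $|u_t|\le4\eta$.

\emph{Step 2: one round.}
Let $\chi_t^2=\chi^2(\pi_{t+1}\|\nu_t)$, so that $\chi_t^2=u_t(\pi_{t+1})=\sum_a\nu_t(a)u_t(a)^2$. Subtract \eqref{eq:foc} from \eqref{eq:gibbs} for $p$, and take the inner product with $p-\pi_{t+1}$. As in Proposition~\ref{prop:stab}(a),
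\[
D_{t+1}=\eta E_t(p,\pi_{t+1})+\tfrac12u_t(p)-\tfrac12\chi_t^2 .
\]
Next, decompose
\[
E_t(p,\pi_{t+1})=E_t(p,\nu_t)+\sum_{a,b}p(a)\nu_t(b)u_t(b)E_t(a,b).
\]
Apply Lemma~\ref{lem:cs} to the first term and Cauchy--Schwarz to the second:
\[
\eta E_t(p,\pi_{t+1})\le\eta\epsilon_t\sqrt{D(p,\nu_t)/2}+\eta\epsilon_t\chi_t\le\tfrac18D(p,\nu_t)+\tfrac12\chi_t^2+\tfrac32\eta^2\epsilon_t^2 .
\]
The $\chi^2$ terms cancel, leaving
\begin{equation}\label{eq:step}
D_{t+1}\le\tfrac18D(p,\nu_t)+\tfrac32\eta^2\epsilon_t^2+\tfrac12u_t(p).
\end{equation}

\emph{Step 3: the averages.}
The function $D(p,\cdot)$ is convex, and $\sum_{t\ge s}\frac{2s}{t(t+1)}=2$ for every $s$. Therefore
\begin{equation}\label{eq:avg}
\sum_{t<T}D(p,\nu_t)\le2S .
\end{equation}

\emph{Step 4: the bias.}
Let $k_t=\kl(p\|\nu_t)$ and $\gamma_t=2/(t+2)$. Then $\nu_{t+1}=\nu_t(1+\gamma_tu_t)$ and $\gamma_tu_t\ge-\frac23$. We have $\log(1+w)\ge w-w^2$ for $w\ge-\frac23$: the difference has derivative $w(1+2w)/(1+w)$ and is nonnegative at $w=-\frac23$ and $w=0$. With Step 1, this gives
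\[
k_t-k_{t+1}=\E_p\log(1+\gamma_tu_t)\ge\gamma_tu_t(p)-16\eta^2\gamma_t^2 .
\]
Divide by $\gamma_t$ and sum by parts:
\begin{align*}
\sum_{t<T}u_t(p)&\le k_1-\frac{T+1}2k_T+\frac12\sum_{t<T}k_t+\sum_{t<T}\frac{32\eta^2}{t+2}\\
&\le D_1+S+32\eta^2\log T .
\end{align*}
The last line uses $0\le k_t\le D(p,\nu_t)$, $\nu_1=\pi_1$ and \eqref{eq:avg}.

\emph{Step 5: conclusion.}
Summing \eqref{eq:step} over $t<T$ gives
\[
S-D_1\le\tfrac14S+\tfrac32\eta^2\sum_{t<T}\epsilon_t^2+\tfrac12\big(D_1+S+32\eta^2\log T\big).
\]
Hence $S\le6D_1+6\eta^2\sum_{t<T}\epsilon_t^2+64\eta^2\log T$. Finally, Proposition~\ref{prop:stab}(a) with $\hat G=0$ and $|G^*|\le1$ gives $D_1\le\eta^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and the second part of Theorem~\ref{thm:bt}]
We have $\pi^*\le C^*\pi_0$ and $\nu_t\le\frac2{t+1}\sum_{s\le t}\pi_s$. For any fixed model with payoff $G$,
\[
\E_{s-1}(G-G^*)^2(z_s)=\E_x\|G-G^*\|^2_{\pi_0\otimes\pi_s}.
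\]
Since \eqref{eq:good} holds for all models at once, it applies to $\hat P_t$. Together with \eqref{eq:link}, it gives
\[
\E_x\|E_t\|^2_{\pi^*\otimes\nu_t}\le\frac{2C^*}{t+1}\sum_{s\le t}\E_x\|E_t\|^2_{\pi_0\otimes\pi_s}\le\frac{4\kappa C^*L}{t+1}.
\]
Average Lemma~\ref{lem:anchor} over contexts and use $\sum_{t<T}1/(t+1)\le\log T$. The hypothesis of Lemma~\ref{lem:gap} then holds with $V=3+(64+24\kappa C^*L)\log T$.
\end{proof}

\begin{remark}
Uniform coverage can be relaxed. For $C\ge1$, let $\varepsilon_C=\E_x\sum_a(\pi^*-C\pi_0)_+$. Since $|E_t|\le2$,
\[
\E_x\|E_t\|^2_{\pi^*\otimes\nu_t}\le C\,\E_x\|E_t\|^2_{\pi_0\otimes\nu_t}+4\varepsilon_C .
\]
The same algorithm therefore satisfies Theorem~\ref{thm:main} with $V=O\big(\inf_{C\ge1}\{CL\log(eT)+T\varepsilon_C\}\big)$.
\end{remark}

\subsection{The Aggregated Variant}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The left side of \eqref{eq:good} is nonnegative, so $P^*\in\cP_t$ for all $t$. Let $W_t=\sum_{P\in\cP_t}\Lambda_t(P)$. The probability that $\bar P_{t-1}$ assigns to the label $y_t$ is at least $W_t/W_{t-1}$. The product of these probabilities over $t\le T$ is therefore at least $\Lambda_T(P^*)/N$. By Lemma~\ref{lem:conc}(b),
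\[
\sum_{t\le T}\E_{t-1}(\bar P_{t-1}-P^*)^2(z_t)\le\log N+2L\le3L .
\]
The second action comes from $\pi_0$ with probability $\frac12$, so $\sum_{t\le T}\E_x\|\bar P_{t-1}-P^*\|^2_{\pi_0\otimes\pi_t}\le6L$. Proposition~\ref{prop:stab} and Lemma~\ref{lem:gap} give the first two bounds.

For the third, \eqref{eq:good} and the definition of $\cP_t$ show that $\sum_{s\le t}(P-P^*)^2(z_s)\le4L$ for every $P\in\cP_t$. Hence
\[
\omega_{t-1}^2(z_t)\le4\max_{P\in\cP_{t-1}}(P-P^*)^2(z_t)\le4(\lambda+4L)\min\{1,U_t^2\}.
\]
Lemma~\ref{lem:conc}(c) gives $\sum_{t\le T}\E_{t-1}\omega_{t-1}^2(z_t)=O(V_d)$. Moreover, $|\bar P_{t-1}-P^*|\le\omega_{t-1}$, and $\omega_{t-1}$ is symmetric in the two actions. By Proposition~\ref{prop:stab}(b) and the choice of $a_t^2$,
\[
\E_x\Delta(\pi_t)\le\frac\eta2\,\E_x\max_a\E_{b\sim\pi_t}\omega_{t-1}(x,a,b)^2\le\eta\,\E_{t-1}\omega_{t-1}^2(z_t).
\]
Summing over $t$ completes the proof.
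\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\textbf{Parameters.} Let $M=\lceil\eta^4C\rceil$, so that $e^\ell=8M$ and $\ell\ge3$. Fix $v\in[1000\ell/\eta,1]$, to be chosen at the end. Set
\begin{gather*}
K=\Big\lfloor\frac{C\ell}{8v^2}\Big\rfloor,\qquad
W=\frac{v\sinh v}{2\ell}+\frac{e^{-\ell}-e^{-3\ell}}8,\qquad
Z=\frac{\cosh v}2+\frac{1+e^{-\ell}}4+\frac{v\sinh v}{2\ell},\\
\zeta=\frac{\sinh v}{2Z},\qquad \beta=\frac{\ell}{\eta\zeta}.
\end{gather*}
Since $v\le\sinh v\le1.2v$, we have
\[
\frac{C\ell}{16v^2}\le K\le M,\qquad \frac34\le Z\le2,\qquad \frac v4\le\zeta\le1,\qquad \beta\le0.004 .
\]
Define $g\ge0$ by $e^{\eta g-3\ell}=e^{-3\ell}+8KW$. Using $e^{-\ell}\le\eta^{-4}\le v^2/\ell$,
\begin{equation}\label{eq:g}
e^{\eta g-3\ell}\le8K\Big(\frac{0.6v^2}{\ell}+\frac{e^{-\ell}}8\Big)\le\frac{6Kv^2}{\ell}\le\frac{3C}4 .
\end{equation}
In particular $g\le4\ell/\eta$, because $\log C\le\ell$.

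\textbf{Models for one context.} There are three groups of actions:
\begin{itemize}
\item $o_+$ and $o_-$, each with reference mass $\frac14$;
\item $h_{s,i}$ for $s=\pm1$ and $i\in[K]$, each with reference mass $\frac1{8K}$;
\item $c_{s,j}$ for $s=\pm1$ and $j\in[M]$, each with reference mass $\frac1{8M}=e^{-\ell}$.
\end{itemize}
Let $\phi=\one_{o_+}-\one_{o_-}$ and $\xi_j=\one_{c_{+,j}}-\one_{c_{-,j}}$. Let $\psi(h_{s,i})=s$, with $\psi=0$ on the other actions. For functions $f,f'$ write $(f\wedge f')(a,b)=f(a)f'(b)-f'(a)f(b)$. For $\theta=(s,i,j)\in\Theta=\{\pm1\}\times[K]\times[M]$, put $f_\circ=-(2\ell/\eta)|\psi|$ and $f_\theta=f_\circ+g\one_{h_{s,i}}$. Define the payoffs
\[
G_\circ=\beta\,\phi\wedge\psi+f_\circ\wedge1,\qquad
G_\theta=\beta\,\phi\wedge\psi+f_\theta\wedge1+\tfrac1{16}\,\xi_j\wedge(\zeta-s\phi).
\]
We have $|f_\theta|\le2\ell/\eta$. The three terms of $G_\theta$ are thus bounded in absolute value by $0.004$, $0.004$ and $\frac18$. So $G_\circ$ and $G_\theta$ are \GP\ payoffs with values in $[-\frac14,\frac14]$. The model $G_\circ$ serves only as a point of comparison.

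\textbf{Equilibrium and coverage.} We claim that the greedy policy of $G_\theta$ is
\[
p=Z^{-1}\pi_0\exp\big(sv\phi-s\ell\psi+\eta f_\theta\big).
\]
Before division by $Z$, the masses are as follows. The action $o_\pm$ has mass $\frac14e^{\pm sv}$. The actions $h_{s,\cdot}$ have total mass $\frac18e^{-3\ell}+W$, and the actions $h_{-s,\cdot}$ have total mass $\frac18e^{-\ell}$. Each action $c_{\cdot,\cdot}$ has mass $\frac1{8M}$. These sum to $Z$, and they give
\[
\phi(p)=s\zeta,\qquad \psi(p)=sv\zeta/\ell,\qquad \xi_j(p)=0 .
\]
Both $\xi_j$ and $\zeta-s\phi$ have mean zero under $p$, so the last term of $G_\theta$ contributes nothing to $G_\theta(\cdot,p)$. Therefore
\[
\eta G_\theta(\cdot,p)=\frac\ell\zeta\big(\psi(p)\,\phi-\phi(p)\,\psi\big)+\eta f_\theta+\text{const}
=sv\phi-s\ell\psi+\eta f_\theta+\text{const}.
\]
This is the equilibrium condition \eqref{eq:gibbs}, which proves the claim. By \eqref{eq:g}, $p/\pi_0\le C$ at $h_{s,i}$. At every other action $p/\pi_0\le e/Z\le4\le C$.

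\textbf{Cost of missing the tilt.} Call a policy $q$ \emph{bad for $\theta$} if $s\phi(q)\le0$ and $q(c_{+,j})\le\frac12$. For such a policy,
\[
G_\theta(c_{+,j},q)=-f_\theta(q)+\tfrac1{16}\big(\zeta-s\phi(q)-\zeta\,\xi_j(q)\big)\ge\frac\zeta{32}-\frac{2\ell}\eta .
\]
In \eqref{eq:gap}, take $r$ to be the point mass at $c_{+,j}$, whose KL cost is $\ell/\eta$. Under $G_\theta$ this gives
\begin{equation}\label{eq:bad}
\Delta(q)\ge\frac v{128}-\frac{3\ell}\eta\ge\frac v{256}.
\end{equation}
For any $q$, at least one sign $s$ has $s\phi(q)\le0$, and at most one index $j$ has $q(c_{+,j})>\frac12$. Every $q$ is therefore bad for at least a fraction $\frac12(1-1/M)\ge\frac38$ of $\Theta$.

\textbf{Information in one query.} Fix a pair $(a,b)$ and draw $\theta$ uniformly. The pair contains $h_{s,i}$ with probability at most $1/K$. It meets $\{c_{+,j},c_{-,j}\}$ with probability at most $2/M$. Hence
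\[
\E_\theta\,(G_\theta-G_\circ)^2(a,b)\le\frac{2g^2}K+\frac1{16M}\le\frac{513\,\ell v^2}{\eta^2C}.
\]
For $\alpha'\in[\frac14,\frac34]$ we have $\kl(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\alpha'))\le\frac{16}3(\alpha-\alpha')^2$. The KL divergence between the laws of the label under $G_\circ$ and $G_\theta$, averaged over $\theta$, is thus at most
\begin{equation}\label{eq:info}
2736\,\ell v^2/(\eta^2C).
\end{equation}

\textbf{Many contexts.} Let $d_0$ be uniform on $m=\lfloor\log N/(2\ell)\rfloor\ge\log N/(4\ell)$ contexts. A model assigns one parameter $\theta_x\in\Theta$ to each context $x$. The class has $(2KM)^m\le e^{2\ell m}\le N$ members, each with $C^*\le C$. Draw the parameters independently and uniformly. Put
\[
H=10^{-5}m\eta^2C/\ell,\qquad n=H/v^2 .
\]
Fix a round $t$ with $t-1\le n$, a context $x$, and the parameters of all other contexts. Let $\mathbb P_\theta$ be the joint law of the first $t-1$ rounds and of $\pi_t$ when context $x$ has payoff $G_\theta$. Define $\mathbb P_\circ$ in the same way.

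Context $x$ occurs $(t-1)/m$ times in expectation, and the law $\mathbb P_\circ$ of the queries does not depend on $\theta$. The chain rule and \eqref{eq:info} therefore give
\[
\E_\theta\,\kl(\mathbb P_\circ\|\mathbb P_\theta)\le\frac nm\cdot\frac{2736\,\ell v^2}{\eta^2C}\le\frac1{32}.
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac18$. It follows that
\[
\E_\theta\,\mathbb P_\theta\big(\pi_t(\cdot|x)\text{ is bad for }\theta\big)\ge\tfrac38-\tfrac18=\tfrac14 .
\]
Combine this with \eqref{eq:bad} and $\Delta\ge0$, and average over $x$ and the other parameters. Each such round contributes at least $v/1024$ to the expected regret, and there are at least $\min\{T,n\}$ of them. Some model in the class therefore has
\[
\E\,\regret_\GP(T)\ge\min\{Tv,\ H/v\}/1024 .
\]
Choose $v$ to be the point of $[1000\ell/\eta,1]$ nearest to $\sqrt{H/T}$. Then
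\[
\min\{Tv,H/v\}\ge\min\Big\{T,\ \sqrt{HT},\ \frac{H\eta}{1000\,\ell}\Big\}.
\]
Since $H\ge\frac14\cdot10^{-5}(\eta/\ell)^2C\log N$ and $\eta/\ell\ge1$, the right side is at least an absolute constant times $\Phi(\eta/\ell,C\log N)$. This proves Theorem~\ref{thm:lower}.\qed

\section{Auxiliary Lemmas}\label{app:aux}

The following bounds are standard; see, for example, \citet{zhang2023}. Write $Q(y|z)$ for the probability that a model $Q$ assigns to the label $y$ at $z$.

\begin{lemma}\label{lem:conc}
Let $Q_s$ be a model determined by the first $s-1$ rounds. Put $X_s=(Q_s-P^*)^2(z_s)$ and
\[
I_t=\sum_{s\le t}\log\frac{P^*(y_s|z_s)}{Q_s(y_s|z_s)}.
\]
Let $Y_s\in[0,1]$ be determined by the first $s$ rounds. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-L}$:
\begin{enumerate}
\item[(a)] $\sum_{s\le t}X_s\le I_t+2L$;
\item[(b)] $\sum_{s\le t}\E_{s-1}X_s\le I_t+2L$;
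\item[(c)] $\sum_{s\le t}\E_{s-1}Y_s\le2\sum_{s\le t}Y_s+2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha,\alpha'\in[0,1]$,
\[
\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le\sqrt{1-(\alpha-\alpha')^2}\le1-\tfrac12(\alpha-\alpha')^2 .
\]
Given the past and $z_s$, the mean of $\sqrt{Q_s(y_s|z_s)/P^*(y_s|z_s)}$ is thus at most $1-X_s/2$. Also $\E_{s-1}e^{-Y_s}\le1-\frac12\E_{s-1}Y_s$. Hence
\[
\exp\Big(\tfrac12\sum_{s\le t}X_s-\tfrac12I_t\Big),\qquad
\exp\Big(\tfrac12\sum_{s\le t}\E_{s-1}X_s-\tfrac12I_t\Big),\qquad
\exp\Big(\sum_{s\le t}\big(\tfrac12\E_{s-1}Y_s-Y_s\big)\Big)
\]
are nonnegative supermartingales started at one. By Ville's inequality, each ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

\end{document}
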